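\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm2e}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Wt}{\widetilde{W}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
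\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp limits on the forward term in decentralised forward-backward-type algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a network of at least two agents seeking a zero of a sum of maximally monotone operators and monotone Lipschitz operators. The algorithm of Tam, Timms and Zhang keeps the communication step of NIDS but evaluates the forward operator at an auxiliary, possibly infeasible, point. We determine how far this forward term can be changed. We allow any rule, including nonlinear and adaptive ones, that follows the forward operator at a fixed affine combination of the agents' iterates with an error controlled by the increments of the iterates. For every network and all admissible fixed parameters, one matrix inequality decides whether some such rule converges on all solvable problems with given cocoercivity and Lipschitz constants. If it fails, one affine problem in $\R^4$ makes all rules with a given error constant diverge. If it holds, an explicit rule with one forward evaluation per iteration converges. Without cocoercivity, the combination used by Tam, Timms and Zhang is the only possible one for their communication step. We also show that, with this communication step, rules that linearly combine only forward values at feasible points diverge on a bilinear min-max problem. Consequently, their convergence theorem fails, for every choice of step sizes, if the forward operators are monotone only on the feasible sets.
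\end{abstract}

\section{Introduction}\label{sec:intro}
Suppose that $N\geq2$ agents, joined by a connected graph, wish to solve the following inclusion in a real Hilbert space $\Hi$:
\begin{equation}\label{eq:problem}
\text{find } x\in\Hi \text{ s.t. } 0\in\sum_{i=1}^N (A_i+B_i)(x).
\end{equation}
Agent $i$ has access to the resolvent of the maximally monotone operator $A_i$ and to the values of the monotone, $L_i$-Lipschitz operator $B_i$. We write $\gamma_i\geq0$ for a cocoercivity constant of $B_i$, so that $\gamma_i=0$ expresses monotonicity alone. The standard example without cocoercivity is the convex-concave \emph{min-max problem}
\begin{equation}\label{eq:minmax}
\min_{\xi}\max_{\eta}\ \sum_{i=1}^N f_i(\xi)+g_i(\xi,\eta)-h_i(\eta),
\end{equation}
for which $A_i=\partial f_i\times\partial h_i$ and $B_i=(\nabla_\xi g_i,-\nabla_\eta g_i)$.

Several decentralised methods for \eqref{eq:problem} share one template. Let $A$ and $B$ act componentwise on $\Hi^N$. Take a mixing matrix $W$ (Definition~\ref{def:mixing}), step sizes $\Lambda=\diag(\alpha_1,\dots,\alpha_N)\succ0$, and a parameter $\beta>0$ such that
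\begin{equation}\label{eq:sigma}
\sigma:=\beta\,\|\Lambda^{1/2}((I-W)/2)\Lambda^{1/2}\|<1.
\end{equation}
Put $\Wt=I-(\beta/2)\Lambda(I-W)$, and let $G\in\R^{N\times N}$ satisfy $G\one=\one$. Starting from $\bz^0\in\Hi^N$, the template is
\begin{equation}\label{eq:template}
\left\{\begin{aligned}
\bx^k&=J_{\Lambda A}(\bz^k), && k\geq0,\\
\bz^1&=\bx^0-\Lambda\bv^0,\\
\bz^{k+1}&=\bz^k-\bx^k+\Wt(2\bx^k-\bx^{k-1})-\Lambda G^\top(\bv^k-\bv^{k-1}), && k\geq1.
\end{aligned}\right.
\end{equation}
An algorithm is obtained by specifying a \emph{forward rule}, which produces the terms $\bv^k$.

When $G=I$, forward terms are not communicated. With equal step sizes $\alpha$ and $\beta=1/\alpha$, the rule $\bv^k=B(\bx^k)$ then gives the main iteration of \emph{PG-EXTRA}~\cite{pgextra}. The reflected rule
\begin{equation}\label{eq:naive}
\bv^k=2B(\bx^k)-B(\bx^{k-1})
\end{equation}
gives that of Malitsky and Tam~\cite{mt-minmax}, which needs no cocoercivity. When $G=\Wt$, we have $\Lambda G^\top=\Wt\Lambda$, so forward terms are mixed together with the iterates. The rule $\bv^k=B(\bx^k)$ then gives \emph{NIDS}~\cite{nids}, which converges for $\alpha_i<2\gamma_i$ on every network. Tam, Timms and Zhang~\cite{ttz} kept $G=\Wt$ and removed cocoercivity by means of the rule
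\begin{equation}\label{eq:ttz}
\bv^k=2B(\by^k)-B(\by^{k-1}),\qquad \by^{k+1}=\bx^k+\bz^{k+1}-\bz^k,
\end{equation}
where $\by^{-1}=\by^0$ is arbitrary. Using the splitting method of Rieger and Tam~\cite{rt}, they proved convergence for $\alpha_i<1/(8L_i)$. Their result raises three questions.
\begin{enumerate}
\item \emph{Is the auxiliary point needed?} The simpler choice of \eqref{eq:naive} with $G=\Wt$ is mentioned in \cite[\S1]{ttz} and set aside because the available analysis does not apply to it. One could equally try longer extrapolations or other evaluation points.
\item \emph{How large can the step sizes be made by improving the forward rule?} The bounds $2\gamma_i$ and $1/(8L_i)$ each concern one particular rule.
\item \emph{Must the forward operators be evaluated at infeasible points?} The point $x_i^k$ always belongs to $\dom A_i$, whereas $y_i^k$ need not. For methods that stay in $\dom A$, it can be enough that $B$ is monotone there; see, for example, \cite{adtt}.
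\end{enumerate}

We answer these questions for a large class of rules. Given $H\in\R^{N\times N}$ with $H\one=\one$, we call a rule \emph{centred at $H$} if $\bv^k-B(H\bx^k)$ is bounded in $\ell^2$ by the increments of $\bx^k$ and an initial term, with a constant that does not depend on $A$ (Definition~\ref{def:rule}). The rule may be nonlinear or adaptive, and it may use unlimited memory, evaluations and communication. Rule~\eqref{eq:naive} is centred at $I$, and rule~\eqref{eq:ttz}, with the step sizes of \cite{ttz}, is centred at $\Wt$. Theorems~\ref{thm:lower} and~\ref{thm:upper} show that some rule centred at $H$ makes \eqref{eq:template} converge on all solvable problems with constants $\gamma_i\geq0$ and $L_i>0$ \emph{if and only if}
\begin{equation}\label{eq:lmi}
\beta\diag(\gamma_1,\dots,\gamma_N)\succeq(G-H)(I-W)^\dagger(G-H)^\top,
\end{equation}
where $\dagger$ denotes the pseudoinverse.

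Without cocoercivity, \eqref{eq:lmi} forces $H=G$. Hence, for $G=\Wt$, no rule centred at a matrix other than that of \eqref{eq:ttz} converges on all problems, however small the step sizes are. At $H=G$, on the other hand, a suitable rule needs no upper bound on $\alpha_iL_i$. For $G=\Wt$, $H=I$ and $\alpha_i=c\gamma_i>0$, the exact limit is $c\leq2/\sigma$. The third question is answered in Theorem~\ref{thm:feasible}: if $G\neq I$, every centred rule that linearly combines only values of $B_i$ on $\dom A_i$ diverges on a bilinear instance of \eqref{eq:minmax}.

Two earlier results are particularly close to ours. Ryu and V\~u~\cite[Thm.~4.2]{rv} showed that the forward-Douglas--Rachford-forward method can diverge for each step size. We borrow their device of putting a large skew operator inside a resolvent. Their example concerns a single iteration, as do the examples in \cite[Rem.~2.2]{mt-minmax} and \cite{shehu}. {\AA}kerman, Chenchene, Giselsson and Naldi~\cite{acgn} characterised the averaged frugal splittings with minimal lifting for cocoercive forward operators. Their condition involves the same kind of quadratic mismatch as \eqref{eq:lmi}, between where a forward operator is evaluated and where its value is sent. Related sufficient conditions appear in \cite{dtt}. Necessity in \cite{acgn} refers to nonexpansiveness of a map with fixed linear coefficients and minimal memory. Here it refers to convergence itself, for rules with none of this structure. The accelerated network-independent method of \cite{nnt} changes the outer iteration and is not addressed by our results.

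The paper proceeds as follows. Section~\ref{sec:prelim} defines centred rules and proves an instability lemma. Section~\ref{sec:lower} shows that \eqref{eq:lmi} is necessary, and Section~\ref{sec:upper} shows that it is sufficient. Section~\ref{sec:feasible} treats feasible evaluations in min-max problems, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Notation and preliminaries}\label{sec:prelim}
Bold letters denote $N$-tuples, and $N\times N$ matrices act on them blockwise. For $Y\succeq0$, we write $\|\bx\|_Y^2=\ip{Y\bx}{\bx}$. An operator $B_i$ is \emph{$\gamma_i$-cocoercive} if $\ip{B_i(x)-B_i(y)}{x-y}\geq\gamma_i\|B_i(x)-B_i(y)\|^2$ for all $x,y$. Every sequence $(s^k)_{k\geq0}$ is extended by $s^k=s^0$ for $k<0$, and
\[
\delta s^k=s^k-s^{k-1},\qquad |s|_n=\Big(\sum_{k=0}^n\|s^k\|^2\Big)^{1/2}.
\]
We write $\Omega(a,b)=(-b,a)$ for the quarter turn of $\R^2$. The letter $C$ denotes a constant that may change between occurrences. Neither $C$ nor the constants in $O(\cdot)$ depend on $k$, $n$, the particular run of the algorithm, or the small parameters $\theta$ and $\epsilon$ used below.

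\subsection{Mixing matrices and a primal-dual form}
\begin{definition}\label{def:mixing}
A \emph{mixing matrix} for a connected graph is a symmetric matrix $W$ whose off-diagonal entries vanish outside the edges and which satisfies $\ker(I-W)=\R\one$ and $-I\prec W\preceq I$.
\end{definition}

From now on, $N\geq2$, $W$, $\Lambda$, $\beta$, $G$ and $H$ are fixed, \eqref{eq:sigma} holds, and $G\one=H\one=\one$. Denote
\[
S=\tfrac{\beta}{2}(I-W),\quad K=S^{1/2},\quad M=\Lambda^{-1}-S,\quad \Gamma=\diag(\gamma_1,\dots,\gamma_N),\quad \Delta=G-H.
\]
Then $M\succ0$ and $\Wt=\Lambda M$. Also $S_{ii}>0$ for all $i$, since no coordinate vector lies in $\ker S$. The matrix $\Wt$ is self-adjoint for the inner product defined by $\Lambda^{-1}$. It has the simple eigenvalue $1$, and its other eigenvalues lie in $(0,1)$. Condition~\eqref{eq:lmi} reads
\begin{equation}\label{eq:lmi2}
2\Gamma\succeq\Delta S^\dagger\Delta^\top.
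\end{equation}
A \emph{run} is any triple of sequences $(\bx^k,\bz^k,\bv^k)$ satisfying \eqref{eq:template}.

\begin{lemma}\label{lem:pd}
For a run, set $\ba^k=\Lambda^{-1}(\bz^k-\bx^k)\in A(\bx^k)$ and
\[
\bu^0=K^\dagger\big((I-G^\top)\bv^0-S\bx^0\big),\qquad \bu^{k+1}=\bu^k+K\bx^{k+1}.
\]
Then, for all $k\geq0$,
\begin{gather}
\bz^{k+1}=\Wt\bx^k-\Lambda(K\bu^k+G^\top\bv^k),\label{eq:pd1}\\
\ba^{k+1}+M\delta\bx^{k+1}+K\bu^{k+1}+G^\top\bv^k=0.\label{eq:pd2}
\end{gather}
\end{lemma}
\begin{proof}
Since $\one^\top(I-G^\top)=0$, we have $K\bu^0=(I-G^\top)\bv^0-S\bx^0$. This gives \eqref{eq:pd1} for $k=0$. For $k\geq1$, the increment of its right-hand side is $\Wt\delta\bx^k-\Lambda S\bx^k-\Lambda G^\top\delta\bv^k$, which equals $\bz^{k+1}-\bz^k$ by \eqref{eq:template}. To obtain \eqref{eq:pd2}, subtract $\bx^{k+1}$ from \eqref{eq:pd1} and multiply by $\Lambda^{-1}=M+S$.
\end{proof}

\subsection{Forward rules}
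\begin{definition}\label{def:rule}
A run is \emph{centred at $H$ with constant $\kappa$} if
\begin{equation}\label{eq:centred}
|\bv-B(H\bx)|_n\leq\kappa\big(1+\|\bx^0\|+|\delta\bx|_{n+1}\big)\qquad\forall n\geq0.
\end{equation}
A \emph{forward rule} is any procedure for selecting the terms $\bv^k$. It is \emph{centred at $H$} if, for each $B$ under consideration and each $\bz^0$, there is a $\kappa$ such that all its runs satisfy \eqref{eq:centred}, whatever the maximally monotone operators $A_i$ are.
\end{definition}

The constant $\kappa$ may depend on $B$, the network and the step sizes. The next result gives the main examples.

\begin{prop}\label{prop:examples}
Let each $B_i$ be $L_i$-Lipschitz, but not necessarily monotone.
\begin{enumerate}[(i)]
\item Suppose a rule always satisfies $\|\bv^k-B(\bx^k)\|\leq\sum_{j\geq1}c_j\|\bx^k-\bx^{k-j}\|$, for fixed $c_j\geq0$ with $\sum_j jc_j<\infty$. Then it is centred at $I$.
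\item Let $t\in\R$ satisfy $6|t|\max_i\{\alpha_iL_i\}<1$. Fix $\by^0$ and let $\by^{k+1}=\bx^k+\bz^{k+1}-\bz^k$. Then the rule
\begin{equation}\label{eq:trule}
\bp^k=(1-t)\bx^k+t\by^k,\qquad \bv^k=2B(\bp^k)-B(\bp^{k-1})
\end{equation}
with $G=\Wt$ is centred at $H_t=(1-t)I+t\Wt$.
\end{enumerate}
\end{prop}
\begin{proof}
(i) Write $\bx^k-\bx^{k-j}$ as a sum of $j$ increments. The triangle inequality for $|\cdot|_n$ gives \eqref{eq:centred} with $\kappa=\sum_j jc_j$.

(ii) We use the norm $\|\cdot\|_{\Lambda^{-1}}$, in which $\Wt$ is nonexpansive and $\Lambda B$ is Lipschitz with constant $\ell=\max_i\{\alpha_iL_i\}$. Let $\bd^k=\by^k-\Wt\bx^k$, so that $\bp^k=H_t\bx^k+t\bd^k$. By \eqref{eq:template},
\[
\bd^{k+1}=\Wt(\delta\bx^k-\delta\bx^{k+1}-\Lambda\delta\bv^k)\qquad\forall k\geq1.
\]
Moreover, $|\Lambda\delta\bv|_n\leq3\ell|\delta\bp|_n\leq C|\delta\bx|_n+6|t|\ell|\bd|_n$. Since $\by^1=2\bx^0-\bz^0-\Lambda B(\bp^0)$, we also have $\|\bd^0\|+\|\bd^1\|\leq C(1+\|\bx^0\|+\|\delta\bx^1\|)$. Therefore
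\[
(1-6|t|\ell)\,|\bd|_{n+1}\leq C\big(1+\|\bx^0\|+|\delta\bx|_{n+1}\big),
\]
with $C$ independent of $A$. The result follows from $\|\bv^k-B(H_t\bx^k)\|\leq C(\|\bd^k\|+\|\delta\bp^k\|)$.
\end{proof}

Part (i) covers every affine combination of values of $B_i$ at affine combinations of agent $i$'s last $m$ iterates, with $m$ fixed. The coefficients may be chosen adaptively, provided that their absolute sums stay bounded. Part (ii) contains \eqref{eq:naive} at $t=0$ and \eqref{eq:ttz} at $t=1$.

\subsection{An instability lemma}
A centred rule need not be linear, so finding an unstable eigenvalue is not enough to prove divergence. We use the following combination of two classical techniques, averaging and Chetaev's instability argument (see, for example, \cite{khalil}).

\begin{lemma}\label{lem:instability}
Let $T,Q\in\mathbb{C}^{m\times m}$, where $T$ is Hermitian with eigenprojections $\Pi_\lambda$. Set $\bar Q=\sum_\lambda\Pi_\lambda Q\Pi_\lambda$, and let $\Pi_+$ be the spectral projection of $\bar Q$ for its eigenvalues with positive real part. For each $C_0\geq1$, the following holds for all sufficiently small $\theta>0$. If $\|s^0\|\leq C_0$, $\|\Pi_+s^0\|\geq1/C_0$, and
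\[
s^{k+1}=(e^{-\ii\theta T}+\theta^2Q)s^k+r^k,\qquad |r|_n\leq C_0(\theta^2+\theta^3|s|_n)\qquad\forall k,n\geq0,
\]
then $\liminf_k\|s^k\|^{1/k}>1$.
\end{lemma}
\begin{proof}
The matrix $\Xi=\sum_{\lambda\neq\mu}\ii(\lambda-\mu)^{-1}\Pi_\lambda Q\Pi_\mu$ satisfies $\ii(T\Xi-\Xi T)=\bar Q-Q$. Hence
\[
(I+\theta\Xi)(e^{-\ii\theta T}+\theta^2Q)=(e^{-\ii\theta T}+\theta^2\bar Q)(I+\theta\Xi)+O(\theta^3).
\]
As $\bar Q$ commutes with $T$, the sequence $\tilde s^k=e^{\ii k\theta T}(I+\theta\Xi)s^k$ satisfies
\[
\tilde s^{k+1}=(I+\theta^2\bar Q)\tilde s^k+\tilde r^k,\qquad |\tilde r|_n\leq C(\theta^2+\theta^3|\tilde s|_n).
\]
For small $\theta$, we also have $\|\tilde s^0\|\leq2C_0$ and $\|\Pi_+\tilde s^0\|\geq1/(2C_0)$.

Choose $\nu>0$ smaller than every positive real part of an eigenvalue of $\bar Q$. Both $\bar Q-\nu I$ on $\ran\Pi_+$ and $\nu I-\bar Q$ on $\ker\Pi_+$ have their spectrum in the open right half-plane. Lyapunov's theorem provides positive definite $Y_+$ and $Y_-$ on these subspaces such that $Y_+(\bar Q-\nu I)$ and $Y_-(\nu I-\bar Q)$ have positive definite Hermitian parts. Define
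\[
V(s)=\ip{Ys}{s}=c_+\|\Pi_+s\|_{Y_+}^2-c_-\|(I-\Pi_+)s\|_{Y_-}^2.
\]
Taking first $c_-$ and then $c_+$ large, independently of $\theta$, ensures that $\operatorname{Re}\ip{Y(\bar Q-\nu I)s}{s}\geq\|s\|^2$ for all $s$ and that $V(\tilde s^0)\geq2$. For small $\theta$, expanding $V$ and using Young's inequality gives
\[
V(\tilde s^{k+1})\geq(1+2\nu\theta^2)V(\tilde s^k)+\theta^2\|\tilde s^k\|^2-C\theta^{-2}\|\tilde r^k\|^2.
\]
Summing over $k\leq n$, we obtain, again for small $\theta$,
\[
V(\tilde s^{n+1})\geq2-C\theta^2+(\theta^2-C\theta^4)|\tilde s|_n^2+2\nu\theta^2\sum_{k=0}^nV(\tilde s^k)\geq1+2\nu\theta^2\sum_{k=0}^nV(\tilde s^k).
\]
By induction, $V(\tilde s^n)\geq(1+2\nu\theta^2)^n$. Since $V(\tilde s^n)\leq C\|s^n\|^2$, the result follows.
\end{proof}

\section{A lower bound for centred forward rules}\label{sec:lower}
In this section, we prove that \eqref{eq:lmi} is necessary. We begin with a two-agent example for rule~\eqref{eq:naive} that can be checked by hand.

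\begin{example}
Let $N=2$, $W=\frac12\one\one^\top$, $\alpha_1=\alpha_2=\alpha$, $\beta=1/\alpha$ and $G=\Wt$. Given any $\alpha,L>0$, choose $\epsilon\in(0,\pi/2)$ with $\tan\epsilon=\alpha L/2$. In $\R^2$, let $d_1=(\cos\epsilon,\sin\epsilon)$ and $d_2=(\cos\epsilon,-\sin\epsilon)$. Let $A_i$ be the normal cone of the line $\R d_i$, and let $B_1=-B_2=L\Omega$. The only solution of \eqref{eq:problem} is $0$.

Start from $z_i^0=d_i$ and use \eqref{eq:naive}. By symmetry, $x_i^k=c_kd_i$, where $c_{-1}=c_0=c_1=1$. The matrix $\Wt$ preserves the first coordinates and halves the second coordinates of both $(d_1,d_2)$ and $(B_1d_1,B_2d_2)$. With $\mu=\frac12\sin^2\epsilon$, projecting \eqref{eq:template} onto the lines therefore gives
\[
c_{k+1}=(1-\mu)(2c_k-c_{k-1})+2\mu(2c_k-3c_{k-1}+c_{k-2})\qquad\forall k\geq1.
\]
The characteristic polynomial $\chi(\zeta)=\zeta^3-2(1+\mu)\zeta^2+(1+5\mu)\zeta-2\mu$ has $\chi(0)<0$ and $\chi(2\mu)=2\mu^2>0$. Thus it has a root $\zeta_0\in(0,2\mu)\subset(0,1)$. The other two roots have positive sum and product greater than $1$. Since $\chi(1)=\mu>0$, both have modulus greater than $1$. The sequence $(c_k)$ is not a multiple of $(\zeta_0^k)$, so it is unbounded.
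\end{example}

For the general result, we choose $A$ so that the iterates rotate slowly. Every centred rule then returns approximately $B(H\bx^k)$, and growth is governed by the quadratic form of $\frac12S+G^\top BH$. The next lemma finds a direction in which this form is negative and makes it an isolated mode of the rotation.

\begin{lemma}\label{lem:mode}
Let $\gamma_i\geq0$ and $L_i>0$, and suppose that \eqref{eq:lmi} fails. Then there are real $2\times2$ matrices $B_i$ and $E_i$, with associated block diagonal matrices $B$ and $E$, such that the following statements hold.
\begin{enumerate}[(i)]
\item $B_i$ is strongly monotone, $\gamma_i$-cocoercive and $L_i$-Lipschitz, and $E_i$ is symmetric and invertible.
\item The matrix $T=KEK$ on $(\R^2)^N$ has a simple eigenvalue whose eigenvector $\phi$ satisfies $\ip{Q\phi}{\phi}>0$, where $Q=-KE(\frac12S+G^\top BH)EK$.
\end{enumerate}
\end{lemma}
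\begin{proof}
As \eqref{eq:lmi2} fails, there is $b\in\R^N$ with $2\|b\|_\Gamma^2<\|\Delta^\top b\|_{S^\dagger}^2$. For $\xi=-S^\dagger\Delta^\top b$ and a small $\eta>0$, we then have
\begin{equation}\label{eq:negative}
\|b\|_\Gamma^2+N\eta+\ip{b}{\Delta\xi}+\tfrac12\|\xi\|_S^2<0.
\end{equation}
No row of $S$ vanishes. After a small perturbation of $\xi$, we may therefore also assume that $\xi_i(S\xi)_i\neq0$ for every $i$. For large $R>0$, define
\[
\hat x_i=\binom{R}{\xi_i},\qquad \mu_i=\frac{\gamma_ib_i^2+\eta}{R^2},\qquad B_i=\mu_iI+\frac{b_i}{R}\Omega,\qquad E_i=\frac{\hat x_i\hat x_i^\top}{\xi_i(S\xi)_i}.
\]
The matrix $B_i$ is $\mu_i$-strongly monotone and has norm $O(1/R)$. It is $\gamma_i$-cocoercive when $\gamma_i(\mu_i^2+b_i^2/R^2)\leq\mu_i$. This means $\gamma_i\mu_i^2\leq\eta/R^2$, which holds for large $R$.

Since $(H\hat\bx)_i=(R,(H\xi)_i)$ and $(G\hat\bx)_i=(R,(G\xi)_i)$, we have
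\[
\ip{BH\hat\bx}{G\hat\bx}=\sum_{i=1}^N\Big(\mu_i\big(R^2+(H\xi)_i(G\xi)_i\big)+b_i(\Delta\xi)_i\Big)=\|b\|_\Gamma^2+N\eta+\ip{b}{\Delta\xi}+O(R^{-2}).
\]
Next, $(S\hat\bx)_i=(0,(S\xi)_i)$, so $ES\hat\bx=\hat\bx$. Hence $\phi=K\hat\bx\neq0$ satisfies $T\phi=\phi$. By \eqref{eq:negative}, for large $R$,
\[
\ip{Q\phi}{\phi}=-\tfrac12\|\xi\|_S^2-\ip{BH\hat\bx}{G\hat\bx}>0.
\]

To see that the eigenvalue $1$ is simple, let $T\phi'=\phi'$ and put $\bx'=EK\phi'$. Then $\phi'=K\bx'$, $\bx'=ES\bx'$, and $x_i'=c_i\hat x_i$ for some $c\in\R^N$. The equation $\bx'=ES\bx'$ becomes
\[
\sum_{j=1}^NS_{ij}\big(1+\xi_i\xi_j/R^2\big)(c_j-c_i)=0,\qquad i=1,\dots,N.
\]
The matrix of this system annihilates $\one$ and tends to $S$ as $R\to\infty$. Its kernel is thus $\R\one$ for large $R$, and so $\phi'\in\R\phi$.

Fix such an $R$. Property (ii) persists under small symmetric perturbations of the $E_i$. Adding a small multiple of the identity makes each $E_i$ invertible, which completes the proof.
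\end{proof}

\begin{theorem}\label{thm:lower}
Let $\gamma_i\geq0$ and $L_i>0$, and suppose that \eqref{eq:lmi} fails. Then there are linear, $\gamma_i$-cocoercive, $L_i$-Lipschitz operators $B_i$ on $\Hi=\R^4$ with the following property. For every $\kappa>0$, there are monotone affine operators $A_i:\Hi\to\Hi$ such that
\begin{enumerate}[(i)]
\item $0$ is the unique solution of \eqref{eq:problem}, and
\item every run that is centred at $H$ with constant $\kappa$ and has $\|\bz^0\|\leq\kappa$ satisfies $\limsup_k\|K\bx^k\|^{1/k}>1$.
\end{enumerate}
In particular, every rule centred at $H$ produces unbounded iterates on one of these problems.
\end{theorem}
\begin{proof}
Take $B$, $E$, $T$, $Q$ and a unit vector $\phi$ from Lemma~\ref{lem:mode}. Identify $\Hi$ with $\mathbb{C}^2$, equipped with the real part of the Hermitian inner product. The real matrices $B_i$ retain their properties on $\mathbb{C}^2$. For small $\theta>0$, define
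\[
A_i(x)=(\ii\theta E_i)^{-1}x+\theta^{-1}(K\phi)_i.
\]
The linear part of $A_i$ is skew, so $A_i$ is maximally monotone. The constant terms sum to zero and the $B_i$ are strongly monotone. This proves (i).

Consider a run as in (ii), with $\bu^k$ as in Lemma~\ref{lem:pd}. Denote
\begin{gather*}
s^k=\phi+\theta\bu^k,\qquad F=S+G^\top BH,\qquad X_n=1+\|\bx^0\|+|\delta\bx|_{n+1},\\
f^k=(M-G^\top BH)\delta\bx^{k+1}+G^\top(\bv^k-BH\bx^k).
\end{gather*}
By \eqref{eq:centred} and the definition of $\bu^0$,
\begin{equation}\label{eq:fbound}
|f|_n\leq CX_n,\qquad \|s^0-\phi\|\leq C\theta X_0.
\end{equation}
Equation~\eqref{eq:pd2} reads $((\ii\theta E)^{-1}+F)\bx^{k+1}+\theta^{-1}Ks^k+f^k=0$. Thus, for all $k\geq0$,
\begin{equation}\label{eq:xsolve}
\bx^{k+1}=D(Ks^k+\theta f^k),\qquad D=-\ii(I+\ii\theta EF)^{-1}E=-\ii E-\theta EFE+O(\theta^2).
\end{equation}
Substitute this into $s^{k+1}=s^k+\theta K\bx^{k+1}$ and use $e^{-\ii\theta T}=I-\ii\theta T-\frac12\theta^2KESEK+O(\theta^3)$. This gives
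\begin{equation}\label{eq:slow}
s^{k+1}=(e^{-\ii\theta T}+\theta^2Q)s^k+r^k,\qquad |r|_n\leq C(\theta^3|s|_n+\theta^2X_n).
\end{equation}

It remains to bound $X_n$. The resolvent equation for $\bx^0$ is $\bx^0=\ii E(\theta\Lambda^{-1}(\bz^0-\bx^0)-K\phi)$, so $\|\bx^0\|\leq C$ for small $\theta$. By \eqref{eq:fbound} and \eqref{eq:xsolve}, $\|\bx^1\|\leq C(1+\theta X_0)$. Hence $X_0\leq C(1+\theta X_0)$, and so $X_0\leq C$ for small $\theta$. For $k\geq1$, \eqref{eq:xsolve} gives $\delta\bx^{k+1}=\theta D(S\bx^k+\delta f^k)$. Applying \eqref{eq:xsolve} to $\bx^k$ as well, we get
\[
\|\delta\bx^{k+1}\|\leq C\theta\big(\|s^{k-1}\|+\|f^{k-1}\|+\|f^k\|\big).
\]
It follows that $X_n\leq C(1+\theta|s|_n+\theta X_n)$, and so $X_n\leq C(1+\theta|s|_n)$ for small $\theta$.

Consequently, \eqref{eq:slow} holds with $|r|_n\leq C(\theta^2+\theta^3|s|_n)$ and $s^0=\phi+O(\theta)$. Since $\phi$ spans an eigenspace of $T$, we have $\bar Q\phi=\ip{Q\phi}{\phi}\phi$ and thus $\Pi_+\phi=\phi$. Lemma~\ref{lem:instability} now provides one $\theta$ for which $\liminf_k\|s^k\|^{1/k}>1$ along all the runs in question. As $s^k=s^0+\theta\sum_{j=1}^kK\bx^j$, this proves (ii).
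\end{proof}

\section{A forward rule attaining the bound}\label{sec:upper}
In this section, we show that \eqref{eq:lmi} is sufficient, including on its boundary. The rule is given in Algorithm~\ref{alg:rule}. Its first equation is a dual update in the style of Chambolle and Pock~\cite{cp}. Its second equation is a local forward step, which is reflected as in \cite{frb} when cocoercivity is unavailable.

\begin{algorithm}[!ht]
\caption{A forward rule for \eqref{eq:template} centred at $H$.}\label{alg:rule}
Choose $P=\diag(\rho_1,\dots,\rho_N)\succ0$ with $H^\top PH\prec M$\;
For agents with $\gamma_i>0$, set $\omega_i=0$ and $\tau_i=1/(2\gamma_i)$\;
For agents with $\gamma_i=0$, set $\omega_i=1$ and $\tau_i=2L_i+32L_i^2/\rho_i$\;
Set $\bp^{-1}=\bp^0=H\bx^0$ and $\bv^0=B(\bp^0)$\;
\For{$k\geq1$}{
Writing $b_i^j=B_i(p_i^j)$, agent $i$ obtains $(p_i^k,v_i^k)$ from
\begin{align}
v_i^k&=v_i^{k-1}+\rho_i\big((H(2\bx^k-\bx^{k-1}))_i-p_i^k\big),\label{eq:rule1}\\
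v_i^k&=b_i^{k-1}+\omega_i(b_i^{k-1}-b_i^{k-2})+\tau_i(p_i^k-p_i^{k-1}).\label{eq:rule2}
\end{align}
}
\end{algorithm}

\begin{remark}
Equations \eqref{eq:rule1} and \eqref{eq:rule2} are linear in $(p_i^k,v_i^k)$ with scalar coefficients. They have a unique solution because $\rho_i+\tau_i>0$. The rule is therefore explicit and needs one new value of $B_i$ per iteration. For $H=I$, it needs no additional communication. For $H=\Wt$, it needs one additional round, and the local choice $\rho_i=1/(2\alpha_i)$ is admissible because $M\Lambda M\preceq M$.
\end{remark}

With our convention for negative indices, \eqref{eq:rule1} and \eqref{eq:rule2} hold for all integers $k$. We will use the following fact twice. If $\gamma>0$, $\tau=1/(2\gamma)$, $v=b'+\tau(p-p')$ and $\ip{b'}{p'}\geq\gamma\|b'\|^2$, then
\begin{equation}\label{eq:coco}
2\ip{v}{p}\geq2\gamma\|v\|^2+\tau(\|p\|^2-\|p'\|^2).
\end{equation}
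Indeed, \eqref{eq:coco} is obtained by squaring $\|p-2\gamma v\|=\|p'-2\gamma b'\|\leq\|p'\|$.

\begin{lemma}\label{lem:centred}
If each $B_i$ is $\gamma_i$-cocoercive and $L_i$-Lipschitz, then Algorithm~\ref{alg:rule} is centred at $H$.
\end{lemma}
\begin{proof}
Fix an agent and omit its index. We first claim that
\begin{equation}\label{eq:claim}
\sum_{k=0}^n\ip{\delta v^k}{\delta p^k}\geq-\frac{\rho}{4}|\delta p|_n^2.
\end{equation}
If $\gamma>0$, apply \eqref{eq:coco} to the increments of \eqref{eq:rule2}. Summation shows that the left-hand side of \eqref{eq:claim} is nonnegative. If $\gamma=0$, then \eqref{eq:rule2} gives
\begin{align*}
\ip{\delta v^k}{\delta p^k}={}&2\ip{\delta b^{k-1}}{\delta p^{k-1}}-\ip{\delta b^{k-2}}{\delta p^{k-2}}\\
&+2\ip{\delta b^{k-1}}{\delta^2p^k}-\ip{\delta b^{k-2}}{\delta^2p^k+\delta^2p^{k-1}}+\tau\ip{\delta^2p^k}{\delta p^k}.
\end{align*}
By monotonicity, the first line has nonnegative sum over $k\leq n$. The sum of the second line is at least
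\[
-4L|\delta p|_n|\delta^2p|_n+\frac{\tau}{2}|\delta^2p|_n^2\geq-\frac{8L^2}{\tau}|\delta p|_n^2,
\]
which proves \eqref{eq:claim}.

Let $m^k$ be the agent's component of $H(2\bx^k-\bx^{k-1})$. By \eqref{eq:rule1}, $\delta^2v^k=\rho(\delta m^k-\delta p^k)$. Hence
\[
\frac{\rho}{2}|\delta m-\delta p|_n^2\leq\sum_{k=0}^n\ip{\delta v^k}{\delta m^k-\delta p^k}\leq|\delta v|_n|\delta m|_n+\frac{\rho}{4}|\delta p|_n^2.
\]
By \eqref{eq:rule2}, $|\delta v|_n\leq(3L+2\tau)|\delta p|_n$. It follows that $|\delta p|_n+|\delta v|_n\leq C|\delta m|_n\leq C|\delta\bx|_n$. Finally,
\begin{equation}\label{eq:errors}
\bp^k-H\bx^k=H\delta\bx^k-P^{-1}\delta\bv^k,\qquad \|\bv^k-B(\bp^k)\|\leq C(\|\delta\bp^k\|+\|\delta\bp^{k-1}\|).
\end{equation}
Thus $|\bv-B(H\bx)|_n\leq C|\delta\bx|_n$, with $C$ independent of $A$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $A_i$ be maximally monotone, and let $B_i$ be $\gamma_i$-cocoercive and $L_i$-Lipschitz, with $\gamma_i\geq0$ and $L_i>0$. Suppose that \eqref{eq:problem} has a solution and that \eqref{eq:lmi} holds. Then, for every $\bz^0$, iteration \eqref{eq:template} with Algorithm~\ref{alg:rule} satisfies $\bx^k\rightharpoonup(x^*,\dots,x^*)$, where $x^*$ solves \eqref{eq:problem}.
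\end{theorem}
\begin{proof}
Define
\[
\mathcal Z=\{(\bx,\bu,\bv)\mid K\bx=0,\ \bv=B(\bx),\ -K\bu-G^\top\bv\in A(\bx)\}.
\]
The range of $K$ consists of the tuples with sum zero, and $\one^\top G^\top=\one^\top$. Hence the first components of points of $\mathcal Z$ are exactly the tuples $(x,\dots,x)$ with $x$ solving \eqref{eq:problem}. Fix $(\bx^*,\bu^*,\bv^*)\in\mathcal Z$. A tilde will denote subtraction of $\bx^*$ from $\bx^k$ or $\bp^k$, of $\bu^*$ from $\bu^k$, and of $\bv^*$ from $\bv^k$ or $\mathbf b^k=B(\bp^k)$.

By \eqref{eq:pd2}, monotonicity of $A$, and $\delta\bu^{k+1}=K\tilde\bx^{k+1}$, we have
\begin{equation}\label{eq:e1}
\|\tilde\bx^{k+1}\|_M^2+\|\tilde\bu^{k+1}\|^2+\|\delta\bx^{k+1}\|_M^2+\|K\tilde\bx^{k+1}\|^2+2\ip{\tilde\bv^k}{G\tilde\bx^{k+1}}\leq\|\tilde\bx^k\|_M^2+\|\tilde\bu^k\|^2.
\end{equation}
Since $\Delta=\Delta K^\dagger K$, completing the square and using \eqref{eq:lmi2} gives
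\begin{equation}\label{eq:e2}
\|K\tilde\bx^{k+1}\|^2+2\ip{\tilde\bv^k}{\Delta\tilde\bx^{k+1}}\geq-\|K^\dagger\Delta^\top\tilde\bv^k\|^2\geq-2\|\tilde\bv^k\|_\Gamma^2.
\end{equation}
By \eqref{eq:rule1}, $H\tilde\bx^{k+1}=\tilde\bp^k+P^{-1}\delta\bv^k+H(\delta\bx^{k+1}-\delta\bx^k)$. Therefore
\begin{equation}\label{eq:e3}
\begin{aligned}
2\ip{\tilde\bv^k}{H\tilde\bx^{k+1}}={}&2\ip{\tilde\bv^k}{\tilde\bp^k}+\|\tilde\bv^k\|_{P^{-1}}^2-\|\tilde\bv^{k-1}\|_{P^{-1}}^2+\|\delta\bv^k\|_{P^{-1}}^2\\
&+2\ip{\tilde\bv^k}{H\delta\bx^{k+1}}-2\ip{\tilde\bv^{k-1}}{H\delta\bx^k}-2\ip{\delta\bv^k}{H\delta\bx^k}.
\end{aligned}
\end{equation}

Set $\psi_i^k=\tau_i\|\tilde p_i^k\|^2+\omega_i(L_i\|\delta p_i^k\|^2-2\ip{\delta b_i^k}{\tilde p_i^k})$. Young's inequality shows that $\psi_i^k\geq0$. We claim that
\begin{equation}\label{eq:e4}
2\ip{\tilde v_i^k}{\tilde p_i^k}\geq2\gamma_i\|\tilde v_i^k\|^2+\psi_i^k-\psi_i^{k-1}.
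\end{equation}
For $\gamma_i>0$, this is \eqref{eq:coco}. For $\gamma_i=0$, write \eqref{eq:rule2} as $\tilde v_i^k=\tilde b_i^k-\delta b_i^k+\delta b_i^{k-1}+\tau_i\delta p_i^k$. The left-hand side of \eqref{eq:e4} minus the right-hand side then equals
\[
2\ip{\tilde b_i^k}{\tilde p_i^k}+(\tau_i-L_i)\|\delta p_i^k\|^2+2\ip{\delta b_i^{k-1}}{\delta p_i^k}+L_i\|\delta p_i^{k-1}\|^2.
\]
This is nonnegative because $B_i$ is monotone and $L_i$-Lipschitz and $\tau_i\geq2L_i$.

The form $q(\bv,\bx)=\|\bv\|_{P^{-1}}^2+2\ip{\bv}{H\bx}+\|\bx\|_M^2$ is coercive, since $H^\top PH\prec M$. Define
\[
\Phi_k=\|\tilde\bx^k\|_M^2+\|\tilde\bu^k\|^2+q(\tilde\bv^{k-1},\delta\bx^k)+\sum_{i=1}^N\psi_i^{k-1}.
\]
Combining \eqref{eq:e1}--\eqref{eq:e4} yields $\Phi_{k+1}+q(-\delta\bv^k,\delta\bx^k)\leq\Phi_k$. Thus $(\Phi_k)$ converges, the sequences $(\bx^k)$, $(\bu^k)$ and $(\bv^k)$ are bounded, and $\delta\bx^k,\delta\bv^k\to0$. By \eqref{eq:errors}, $\bp^k-H\bx^k\to0$, $\delta\bp^k\to0$ and $\bv^k-B(H\bx^k)\to0$.

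For fixed $j\geq1$, we have $\bu^{k+j}-\bu^k-jK\bx^k\to0$ as $k\to\infty$. Hence $\limsup_k\|K\bx^k\|\leq2\sup_k\|\bu^k\|/j$ for every $j$, and so $K\bx^k\to0$. It follows that $(H-I)\bx^k\to0$ and $(G-I)\bx^k\to0$. Therefore
\[
\Phi_k=\|\bx^k-\bx^*\|_{M+\diag(\tau_1,\dots,\tau_N)}^2+\|\bu^k-\bu^*\|^2+\|B(\bx^k)-\bv^*\|_{P^{-1}}^2+o(1).
\]
Thus, in one fixed equivalent Hilbert norm, the distance from $(\bx^k,\bu^k,B(\bx^k))$ to each point of $\mathcal Z$ converges.

Let $(\bar\bx,\bar\bu,\bar\bv)$ be a weak sequential cluster point of this sequence. Then $K\bar\bx=0$. By \eqref{eq:pd2}, $\ba^k+K\bu^k+G^\top B(\bx^k)\to0$. Along the corresponding subsequence, $\ba^k\rightharpoonup\bar\ba=-K\bar\bu-G^\top\bar\bv$, and
\[
\ip{\ba^k+B(\bx^k)}{\bx^k}=-\ip{\bu^k}{K\bx^k}+\ip{B(\bx^k)}{(I-G)\bx^k}+o(1)\to0=\ip{\bar\ba+\bar\bv}{\bar\bx}.
\]
We can therefore pass to the limit in the monotonicity inequality between $((\bx^k,\bx^k),(\ba^k,B(\bx^k)))$ and any point in the graph of $A\times B$. This product is maximally monotone \cite[Prop.~20.23, Cor.~20.28]{bc}, so $\bar\ba\in A(\bar\bx)$ and $\bar\bv=B(\bar\bx)$. Hence every weak sequential cluster point lies in $\mathcal Z$. Opial's lemma \cite[Lem.~2.47]{bc} now gives weak convergence to a point of $\mathcal Z$.
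\end{proof}

We can now answer the first two questions of Section~\ref{sec:intro}. Given $\gamma_i\geq0$ and $L_i>0$, call a rule \emph{convergent} if the conclusion of Theorem~\ref{thm:upper} holds for it on every solvable problem with these constants, in every real Hilbert space.

\begin{corollary}\label{cor:main}
A convergent rule centred at $H$ exists if and only if \eqref{eq:lmi} holds. In particular, the following statements hold.
\begin{enumerate}[(i)]
\item If $\gamma_1=\dots=\gamma_N=0$, such a rule exists if and only if $H=G$, whatever the step sizes are.
\item If $\gamma_1=\dots=\gamma_N=0$ and $G=\Wt$, then rule \eqref{eq:trule} is not convergent for any $t\neq1$ and any step sizes.
\item If $G=\Wt$ and $H=I$, such a rule exists if and only if $4\Gamma\succeq\beta\Lambda(I-W)\Lambda$. For $\alpha_i=c\gamma_i>0$, this means $c\leq2/\sigma$.
\end{enumerate}
\end{corollary}
\begin{proof}
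The equivalence combines Theorem~\ref{thm:lower}, Lemma~\ref{lem:centred} and Theorem~\ref{thm:upper}.

(i) For $\Gamma=0$, \eqref{eq:lmi2} means $\Delta K^\dagger=0$. Since $\Delta=\Delta K^\dagger K$, this means $\Delta=0$.

(ii) Decreasing the $L_i$ only shrinks the problem class, so we may assume that Proposition~\ref{prop:examples}(ii) applies. As $H_t\neq\Wt$, the claim follows from (i).

(iii) Here $\Delta=-\Lambda S$, so \eqref{eq:lmi2} becomes $2\Gamma\succeq\Lambda S\Lambda$. For $\Gamma=\Lambda/c$, this is $(2/c)I\succeq\Lambda^{1/2}S\Lambda^{1/2}$.
\end{proof}

\begin{remark}
On every network, $\sigma\to1$ as $\beta$ approaches the upper limit in \eqref{eq:sigma}. By (iii), no rule centred at $I$ can therefore raise the constant $2$ of NIDS over the full range of $\beta$. The corollary concerns convergence only. Algorithm~\ref{alg:rule} has the internal step sizes $1/\tau_i$, and we do not claim that its larger values of $\alpha_i$ make it faster.
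\end{remark}

\section{Feasible evaluations in min-max problems}\label{sec:feasible}
The operators $A_i$ in Theorem~\ref{thm:lower} are not subdifferentials. In this section, we give an obstruction within the class \eqref{eq:minmax}, with bilinear $g_i$ and linear constraints. It applies to rules that combine forward values at feasible points, in the sense that
\begin{equation}\label{eq:span}
v_i^k\in\operatorname{span}B_i(\dom A_i)\qquad\forall i,k.
\end{equation}
We also allow the error to depend on the disagreement between agents:
\begin{equation}\label{eq:weak}
|\bv-B(\bx)|_n\leq\kappa\big(1+\|\bx^0\|+|\delta\bx|_{n+1}+|K\bx|_{n+1}\big)\qquad\forall n\geq0.
\end{equation}
Since $\|(H-I)\bx\|\leq C\|K\bx\|$, a rule centred at any $H$ satisfies \eqref{eq:weak} with a constant independent of $A$.

If $G\neq I$, then $G$ has a nonzero off-diagonal entry, and we relabel the agents so that $G_{12}\neq0$. Given $L>0$ and $\epsilon\in(0,\pi/2)$, put $\lambda=-L\operatorname{sign}(G_{12})$. Consider \eqref{eq:minmax} on $\R^2\times\R^2$ with
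\begin{equation}\label{eq:game}
\begin{gathered}
g_1(\xi,\eta)=\lambda\ip{\xi}{\Omega\eta},\qquad g_i=0\quad(i\neq1),\qquad f_i=h_i=\iota_{\R d_i},\\
d_2=(\cos\epsilon,\sin\epsilon),\qquad d_i=(1,0)\quad(i\neq2),
\end{gathered}
\end{equation}
where $\iota$ denotes the indicator function. The operator $B_1(\xi,\eta)=\lambda(\Omega\eta,\Omega\xi)$ is monotone and $L$-Lipschitz, and $0$ is the unique solution of \eqref{eq:problem}. Only $A_2$ depends on $\epsilon$.

\begin{theorem}\label{thm:feasible}
Let $G\neq I$ and $L,\kappa>0$. For all sufficiently small $\epsilon$, every run for problem \eqref{eq:game} that starts from $z_i^0=((1,0),(1,0))$ and satisfies \eqref{eq:span} and \eqref{eq:weak} has $\limsup_k\|\bx^k\|^{1/k}>1$.
\end{theorem}
\begin{proof}
For $d\in\R^2$ and $c=(c',c'')\in\R^2$, write $d\otimes c=(c'd,c''d)\in\Hi$. Define the isometry $U:(\R^2)^N\to\Hi^N$ by $(U\bc)_i=d_i\otimes c_i$. Then $J_{\Lambda A}=UU^*$, so $\bx^k=U\bc^k$ with $\bc^k=U^*\bz^k$. Let $\Sigma$ exchange the two coordinates of $\R^2$. By \eqref{eq:span}, $v_i^k=0$ for $i\neq1$, and
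\[
v_1^k=(0,1)\otimes b^k,\qquad b^k=\lambda\Sigma c_1^k+e^k,\qquad \|e^k\|=\|\bv^k-B(\bx^k)\|.
\]
Hence $U^*\bv^k=0$. All components of $U^*G^\top\bv^k$ vanish except possibly the second, which equals $G_{12}\sin(\epsilon)b^k$.

We split $\bc$ into a weighted mean and a remainder. Denote
\[
\bar\alpha=\Big(\sum_i\alpha_i^{-1}\Big)^{-1},\qquad \bar c=\bar\alpha\sum_i\frac{c_i}{\alpha_i},\qquad \check c_i=c_i-\bar c,\qquad w^k=\frac1\epsilon\sum_i(U^*K\bu^k)_i.
\]
The matrix $S_\epsilon=U^*SU$ has entries $S_{ij}\ip{d_i}{d_j}$. Thus $S_\epsilon=S+O(\epsilon^2)$, and its entries sum to $2(1-\cos\epsilon)S_{22}$. Consequently,
\begin{equation}\label{eq:sum}
\sum_i(S_\epsilon\bc)_i=\epsilon^2S_{22}\bar c+O(\epsilon^4\|\bar c\|+\epsilon^2\|\check\bc\|).
\end{equation}
Applying $U^*$ to \eqref{eq:pd1} and using the recursion for $\bu^k$ gives
\[
\delta\bar c^{k+1}=-\bar\alpha\Big(\sum_i(S_\epsilon\bc^k)_i+\epsilon w^k+G_{12}\sin(\epsilon)b^k\Big),\qquad \delta w^{k+1}=\frac1\epsilon\sum_i(S_\epsilon\bc^{k+1})_i.
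\]
By \eqref{eq:sum}, the vector $s^k=(\bar c^k,w^k)\in\R^4$ therefore satisfies
\begin{equation}\label{eq:slow2}
s^{k+1}=(I+\epsilon Q)s^k+r^k,\qquad Q=\begin{pmatrix}\bar\alpha L|G_{12}|\Sigma&-\bar\alpha I\\ S_{22}I&0\end{pmatrix},
\end{equation}
where $\|r^k\|\leq C\epsilon(\epsilon\|s^k\|+\|\check\bc^k\|+\|\delta\bc^{k+1}\|+\|e^k\|)$.

We first check the initial conditions of Lemma~\ref{lem:instability}. As $U^*\bv^0=0$, we have $\bc^1=\bc^0$, so \eqref{eq:weak} gives $\|b^0\|\leq C$. The formula for $\bu^0$ and \eqref{eq:sum} then give $\|s^0\|\leq C$. On the eigenspaces of $\diag(\Sigma,\Sigma)$ for the eigenvalues $\pm1$, the matrix $Q$ acts as a $2\times2$ matrix with determinant $\bar\alpha S_{22}>0$ and trace $\pm\bar\alpha L|G_{12}|$. Hence, with $T=0$, the projection $\Pi_+$ is the orthogonal projection onto the eigenspace for $+1$. The vector $\bar c^0$ is a multiple of $(1,1)$ and tends to $(1,1)$ as $\epsilon\to0$. Thus $\|\Pi_+s^0\|\geq1$ for small $\epsilon$.

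To bound $r$, set $Y_n=1+\epsilon|s|_n+|\check\bc|_{n+1}+|\delta\bc|_{n+1}$. Since $\|K\bx^k\|\leq C(\|\check\bc^k\|+\epsilon\|\bar c^k\|)$, condition \eqref{eq:weak} gives $|e|_n\leq CY_n$. It follows that
\begin{equation}\label{eq:Ybounds}
|r|_n\leq C\epsilon Y_n,\qquad |b|_n+|\bc|_n\leq C(|s|_n+Y_n).
\end{equation}
For $k\geq1$, applying $U^*$ to \eqref{eq:template} yields
\[
\bc^{k+1}=\Wt(2\bc^k-\bc^{k-1})+O\big(\epsilon(\|\bc^k\|+\|\bc^{k-1}\|+\|b^k\|+\|b^{k-1}\|)\big).
\]
The projection $\bc\mapsto\check\bc$ commutes with $\Wt$. On its range, $\Wt$ is diagonalisable with eigenvalues $\mu\in(0,1)$, and the roots of $\zeta^2-2\mu\zeta+\mu$ have modulus $\sqrt\mu<1$. The recursion for $\check\bc$ thus has a summable impulse response that does not depend on $\epsilon$. Young's convolution inequality and \eqref{eq:Ybounds} give
\[
|\check\bc|_{n+1}\leq C(1+\epsilon|s|_n+\epsilon Y_n).
\]
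By \eqref{eq:slow2} and \eqref{eq:Ybounds}, the same bound holds for $|\delta\bar c|_{n+1}$, and hence for $|\delta\bc|_{n+1}$. For small $\epsilon$, we conclude that $Y_n\leq C(1+\epsilon|s|_n)$, and so $|r|_n\leq C(\epsilon+\epsilon^2|s|_n)$.

Lemma~\ref{lem:instability}, with $T=0$ and $\theta=\sqrt\epsilon$, now gives $\liminf_k\|s^k\|^{1/k}>1$. The recursion for $w^k$ and \eqref{eq:sum} show that $\|s^k\|\leq C(1+\sum_{j=0}^k\|\bx^j\|)$, which completes the proof.
\end{proof}

The assumption $G\neq I$ cannot be dropped. The method of \cite{mt-minmax} has $G=I$, satisfies \eqref{eq:span} and \eqref{eq:weak}, and converges for small step sizes. For the algorithm of \cite{ttz}, we obtain the following consequence.

\begin{corollary}\label{cor:domain}
Let $G=\Wt$, and let the network with $N\geq2$, the constants $L_i>0$, and the parameters satisfying \eqref{eq:sigma} be arbitrary. Rule~\eqref{eq:ttz} produces unbounded iterates on a uniquely solvable problem in $\R^4$ in each of the following situations.
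\begin{enumerate}[(i)]
\item The problem is a bilinear instance of \eqref{eq:minmax} with $L_i$-Lipschitz $B_i$, and $y_i^k$ is projected onto $\dom A_i$ before $B_i$ is evaluated.
\item The rule is unchanged, and each $B_i$ is $L_i$-Lipschitz on $\Hi$ but is required to be monotone only on $\dom A_i$.
\end{enumerate}
\end{corollary}
\begin{proof}
As $N\geq2$, we have $\Wt\neq I$. Take \eqref{eq:game} with $L\leq L_1$ and $6\alpha_1L<1$. Let $B_i'$ be $B_i$ composed with the orthogonal projection onto $\dom A_i$. Then $B'$ does not depend on $\epsilon$, because $\dom A_1$ does not and $B_i'=0$ for $i\neq1$. Moreover, $B_1'$ is $L$-Lipschitz, and $B'=B$ on $\dom A$.

Both situations are realised by running \eqref{eq:ttz} with $B'$ in place of $B$. These runs satisfy \eqref{eq:span}. By Proposition~\ref{prop:examples}(ii) with $t=1$ and the identity $B'(\bx^k)=B(\bx^k)$, they satisfy \eqref{eq:weak} with $\kappa$ independent of $\epsilon$. Theorem~\ref{thm:feasible} therefore applies.
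\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have shown that inequality \eqref{eq:lmi} describes exactly when a centred forward rule can make the template \eqref{eq:template} converge. For the communication step of NIDS and \cite{ttz}, and without cocoercivity, the rule must be centred at $\Wt$ and cannot be built linearly from forward values at feasible points alone. The bound $\alpha_i<1/(8L_i)$, in contrast, can be removed by a different rule centred at $\Wt$, at the cost of an internal step size and a second round of communication.

Our results assume fixed parameters in \eqref{eq:template}, and they do not identify the best constant for the particular rule \eqref{eq:ttz}. The operators $A_i$ in Theorem~\ref{thm:lower} have skew linear parts, so the exact threshold when all $A_i$ are subdifferentials remains open. It would also be useful to know which step sizes permit feasible evaluations when the angles between the agents' constraint sets are bounded away from zero.

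\begin{thebibliography}{99}
\bibitem{acgn} A.~{\AA}kerman, E.~Chenchene, P.~Giselsson and E.~Naldi. Splitting the forward-backward algorithm: a full characterization. arXiv:2504.10999, 2025.
\bibitem{adtt} F.~Atenas, M.~N. Dao, M.~K. Tam and D.~Torregrosa-Bel\'en. Primal-dual forward-reflected splitting with linesearch for distributed min-max problems under local Lipschitz smoothness. arXiv:2610.23518, 2026.
\bibitem{bc} H.~H. Bauschke and P.~L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, 2nd edition, 2017.
\bibitem{cp} A.~Chambolle and T.~Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. \emph{J. Math. Imaging Vision}, 40:120--145, 2011.
\bibitem{dtt} M.~N. Dao, M.~K. Tam and T.~D. Truong. A general approach to distributed operator splitting. arXiv:2504.14987, 2025.
\bibitem{khalil} H.~K. Khalil. \emph{Nonlinear Systems}. Prentice Hall, 3rd edition, 2002.
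\bibitem{nids} Z.~Li, W.~Shi and M.~Yan. A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates. \emph{IEEE Trans. Signal Process.}, 67:4494--4506, 2019.
\bibitem{frb} Y.~Malitsky and M.~K. Tam. A forward-backward splitting method for monotone inclusions without cocoercivity. \emph{SIAM J. Optim.}, 30:1451--1472, 2020.
\bibitem{mt-minmax} Y.~Malitsky and M.~K. Tam. A first-order algorithm for decentralised min-max problems. arXiv:2308.11876, 2023.
\bibitem{nnt} N.~Nguyen-Trung, I.~Necoara and Q.~Tran-Dinh. Distributed fast fixed-point algorithms for composite monotone inclusions over networks. arXiv:2609.14953, 2026.
\bibitem{rt} J.~Rieger and M.~K. Tam. Backward-forward-reflected-backward splitting for three operator monotone inclusions. arXiv:2001.07327, 2020.
\bibitem{rv} E.~K. Ryu and B.~C. V\~u. Finding the forward-Douglas--Rachford-forward method. \emph{J. Optim. Theory Appl.}, 184:858--876, 2020.
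\bibitem{shehu} Y.~Shehu. The sharp step-size constant for one-call reflection splittings on monotone inclusions. arXiv:2609.18373, 2026.
\bibitem{pgextra} W.~Shi, Q.~Ling, G.~Wu and W.~Yin. A proximal gradient algorithm for decentralized composite optimization. \emph{IEEE Trans. Signal Process.}, 63:6013--6023, 2015.
\bibitem{ttz} M.~K. Tam, L.~Timms and L.~Zhang. A decentralised forward-backward-type algorithm with network-independent heterogenous agent step sizes. arXiv:2512.12502, 2025.
\end{thebibliography}

\end{document}
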